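# The Trade-off Between Intervening and Conditioning in Linear Gaussian Causal Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Interventions allow causal discovery to tolerate canceling paths: in a linear model, it is enough that no edge coefficient is near zero. We determine how many samples are needed under this assumption. We consider linear Gaussian DAG models on $n$ variables, with coefficient magnitudes between a fixed $\lambda>0$ and $1$ and noise variances at most $1$. An experiment sets up to $k\ge1$ variables to bounded values and reads up to $c$ variables jointly. A test for a change in one mean has $c=1$, and larger $c$ permits conditioning. Up to polynomial factors, the minimax number of experiments is $4^{n-k}$ when $c=1$, and $(c+1)^{\Theta(n/c)}$ for every $c$ and every $k\le0.99n$. Its logarithm is $(1+o(1))(n/c)\log c$ when $c\to\infty$ and $c,k=o(n)$. Hence, for $k\le 0.99n$, polynomially many experiments suffice exactly when a constant fraction of the variables can be read together. The obstruction is exponential growth of variances, and it is typical in dense graphs. For almost the entire volume of coefficients of the complete DAG, deciding one specified edge takes $e^{\Theta(n/c)}$ experiments, again for $k\le0.99n$ and up to polynomial factors.

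## 1. Introduction

**Two Sources of Adjacency Information** An edge of a causal graph can be detected by conditioning or by intervening (Pearl, 2009). Constraint-based algorithms condition on other variables and ask whether a dependence remains (Spirtes et al., 2000). Their finite-sample guarantees rest on strong faithfulness, which fails on a large part of the parameter space (Uhler et al., 2013).

Mazaheri et al. (2025) proposed to intervene on other variables instead, and to ask whether a mean still changes. Their "change-set" algorithms need only *intervention-adjacency (IA) faithfulness*, a lower bound on each edge coefficient. Their population-level guarantees improve with the number $k$ of variables that can be intervened on at once. They left open how change sets and conditional independence tests should be combined.

**Motivation** The case for IA faithfulness is a finite-sample one, so the combination should be judged by its sample complexity. IA faithfulness bounds the size of a change. It does not bound the noise against which the change is measured. That noise can be reduced by fixing upstream variables, or by reading them and subtracting their contribution. We ask how much each of these two resources is worth.

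### 1.1. Contributions

In Section 3, we define experiments that intervene on at most $k$ variables and read at most $c$. We write $N^*$ for the least number of adaptively chosen experiments that recovers every IA-faithful graph. The following informal statements concern linear Gaussian models with coefficients and noise variances bounded by $1$. The faithfulness parameter and the bound on intervention values are fixed, and polynomial factors in $n$ are suppressed.

**Theorem 1.1 (informal).** *If $c=1$, then $N^*$ is $4^{n-k}$. If $1\le k\le(1-\theta)n$ for a constant $\theta>0$, then $N^*$ is $(c+1)^{\Theta(n/c)}$. If $c\to\infty$ and $c,k=o(n)$, then $\log N^*\sim(n/c)\log c$.*

The two resources are therefore far from interchangeable. Without conditioning, each additional target saves a factor of $4$. Conditioning divides the exponent. For example, single-node interventions with two-variable readouts are exponentially more efficient, in the worst case, than interventions on $30\%$ of the variables with one-variable readouts.

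The argument for IA faithfulness is also an argument about volume, so we show that the exponential cost is not confined to special coefficients.

**Theorem 1.2 (informal).** *Draw the coefficients of the complete DAG uniformly from $[-1,1]$, with independent unit-variance noise, and let $1\le k\le(1-\theta)n$. With probability $1-O(2^{-n})$, deciding whether the edge from the first to the last variable has been deleted takes $e^{\Theta(n/c)}$ experiments, up to a factor that depends on that edge's coefficient.*

In Section 4, we give an algorithm that attains both upper bounds. It needs no causal order, and it allows correlated noise, that is, latent confounding. Its analysis rests on a determinant inequality: a DAG with bounded coefficients can amplify noise in many directions only if it amplifies each of them slowly. The proofs are in Appendices A–D.

## 2. Preliminaries

### 2.1. Notation

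The vertices are $\mathbf V=\{1,\dots,n\}$ and the variables are $X_1,\dots,X_n$. Sets of vertices are bold. The eigenvalues of a symmetric matrix $\Sigma$ are $s_1(\Sigma)\ge s_2(\Sigma)\ge\cdots$. Logarithms are natural, and $C$ denotes an absolute constant that may change between uses.

### 2.2. IA-Faithful Linear Models

A linear Gaussian model on a DAG $\mathcal G$ is given by
$$X_v=\mu_v+\sum_{u}\alpha_{uv}X_u+\varepsilon_v ,$$
where $\alpha_{uv}=0$ unless $u\to v$. The noise vector $\varepsilon$ is centered and jointly Gaussian. Throughout, $|\alpha_{uv}|\le1$ and $\operatorname{Var}(\varepsilon_v)\le1$. The noise terms may be correlated.

With $B=(\alpha_{uv})$ and $T=(I-B)^{-1}$, the covariance of $X$ is $T^\top\operatorname{Cov}(\varepsilon)T$. The intervention $\mathrm{do}(X_{\mathbf A}=x_{\mathbf A})$ replaces the equations of $\mathbf A$ by constants. The remaining variables follow a model on the induced subgraph, and their covariance does not depend on $x_{\mathbf A}$.

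**Definition 2.1** (after Mazaheri et al., 2025)**.** The model is *$\lambda$-strong IA faithful* if $|\alpha_{uv}|\ge\lambda$ for every edge $u\to v$.

## 3. Experiments with Limited Readout

We assume $n\ge2$, $1\le k\le n-1$, $1\le c\le n$, $0<\lambda\le1/2$ and $\gamma\ge1$.

**Definition 3.1.** A *$(k,c)$-experiment* specifies a set $\mathbf A$ with $|\mathbf A|\le k$, values $x_{\mathbf A}\in[-\gamma,\gamma]^{\mathbf A}$, and a set $\mathbf Z$ with $|\mathbf Z|\le c$. It returns one fresh sample of $X_{\mathbf Z}$ under $\mathrm{do}(X_{\mathbf A}=x_{\mathbf A})$.

Let $N^*=N^*(n,k,c,\lambda,\gamma)$ be the least $N$ such that some adaptive, randomized learner, using at most $N$ such experiments, outputs $\mathcal G$ with probability at least $2/3$ in every $\lambda$-strong IA faithful model.

The limit $c$ can be a physical one, such as the size of a measurement panel. It can also be the order of a test: a conditional independence test with conditioning set $\mathbf S$ reads $|\mathbf S|+2$ variables. Define
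$$\rho_c=\Big(1+\frac1c\Big)(c+1)^{1/c}.$$
Then $\rho_1=4$, $\rho_2<2.6$, and $\rho_c^{\,c}\le e(c+1)$.

**Theorem 3.2.** *For all parameters,*
$$N^*\le Cn^9\log^2 n\,\Big(1+\frac{\rho_c^{\,n-k}}{\lambda^2\gamma^2}\Big).$$

**Theorem 3.3.** *The following bounds hold even if the noise terms are independent standard normals and a topological order is known.*

*(a) If $c=1$, then $N^*\ge 4^{n-k}/(144\lambda^2\gamma^2)$.*

*(b) For each $\theta\in(0,1)$ there is $a_\theta>0$ such that $k\le(1-\theta)n$ implies*
$$N^*\ge\frac{(c+1)^{a_\theta n/c}}{40\,n\lambda^2\gamma^2}.$$

*(c) If $\lambda,\gamma$ are fixed, $c\to\infty$ and $c,k=o(n)$, then $\log N^*\ge(1-o(1))(n/c)\log c$.*

When $c=o(n)$ we have $\log n=o\big((n/c)\log(c+1)\big)$, as one sees by treating $c\ge\sqrt n$ and $c<\sqrt n$ separately. Theorem 1.1 follows, and so does a threshold.

**Corollary 3.4.** *Fix $\lambda,\gamma,\theta$, and let $1\le k\le(1-\theta)n$. Then $N^*$ is bounded by a polynomial in $n$ if and only if $c=\Omega(n)$.*

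The comparison in Section 1.1 follows from $\rho_2<4^{0.69}$. Part (a) is proved with two transitively closed graphs whose coefficients are all positive. No paths cancel in them, and exact single-node change sets identify both.

**Theorem 3.5.** *Let $\mathcal M_1$ have all edges $u\to v$ with $u<v$, independent uniform coefficients in $[-1,1]$, zero intercepts and independent standard normal noise. Obtain $\mathcal M_0$ by setting $\alpha_{1n}=0$.*

*(a) For each $\theta\in(0,1)$ there is $a'_\theta>0$ with the following property. If $k\le(1-\theta)n$, then with probability at least $1-2^{1-n}$ over the coefficients, distinguishing $\mathcal M_0$ from $\mathcal M_1$ with error at most $1/3$ requires $e^{a'_\theta n/c}/(36n^2\gamma^2)$ experiments. This holds even if both models are known.*

*(b) With probability at least $1-2^{-n}$ over the coefficients, the following holds in both models. With probability at least $2/3$, the algorithm of Section 4.1 with $k=1$ estimates every coefficient to within $\lambda/2$, using at most $Cn^{10}\log^2n\,(1+e^{14n/c}/(\lambda\gamma)^2)$ experiments.*

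**Remark 3.6 (tests that share samples).** An algorithm may record all variables and reuse the samples in many tests, each involving at most $c$ variables. Suppose that each test is determined by the earlier outcomes. Suppose also that in each model one sequence of outcomes has probability at least $2/3$ and yields the correct graph. This is the usual way to prove that such an algorithm succeeds.

Each of our lower bounds compares two models. Their two sequences first differ at a common test, and that test alone distinguishes the models. Its sample size therefore obeys the lower bound. With $c=1$, this applies to change-set algorithms. It does not apply to a procedure that exploits correlations between the sample means of many variables, which amounts to a large readout.

## 4. Pivot Sets

We look for $c-1$ variables that predict all of the others, which leaves room to read one more. They exist because no $c$ variables can all be large in independent directions.

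**Lemma 4.1.** *Let $B$ be a strictly upper triangular $p\times p$ matrix with entries in $[-1,1]$, and let $T=(I-B)^{-1}$. For every set $\mathbf Y$ of $c\le p$ indices,*
$$\det\,(T^\top T)_{\mathbf Y\mathbf Y}\le\rho_c^{\,cp}.$$

Consider a Gaussian vector with $p>c$ coordinates and covariance $\Sigma$. We choose *pivots* $z_1,\dots,z_c$ as follows. In round $t$, for each coordinate $j$ not yet chosen, we draw $N_0$ samples of $(X_{z_1},\dots,X_{z_{t-1}},X_j)$. We regress $X_j$ on the earlier pivots, with an intercept, and let $\hat d_j$ be the empirical residual variance. The pivot $z_t$ maximizes $\hat d_j$.

The *pivot set* is $\mathbf Z=\{z_1,\dots,z_{c-1}\}$. From round $c$ we keep the regression vectors $\beta_j$ and the number $\nu=\max(1,2\max_j\hat d_j)$. Write
$$\Delta_t=\max_j\operatorname{Var}(X_j\mid X_{z_1},\dots,X_{z_{t-1}}),$$
which is nonincreasing in $t$.

**Lemma 4.2.** *If $N_0\ge C(c+\log(p/\delta))$, then with probability at least $1-\delta$,*
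$$\operatorname{Var}(X_j-\beta_j^\top X_{\mathbf Z})\le\nu\le\max(1,3\Delta_c)\quad\text{for all }j\notin\mathbf Z,\tag{1}$$
$$\prod_{t=1}^c\frac{\Delta_t}{3}\le\det\Sigma_{\mathbf Y\mathbf Y},\qquad\mathbf Y=\{z_1,\dots,z_c\}.\tag{2}$$

If $p\le c$, we take $\mathbf Z$ to be all coordinates and set $\nu=1$.

### 4.1. Algorithm

The Pivot-Conditioned Intervention (PCI) algorithm has an error parameter $\delta\in(0,1/2)$. Put $m=n-k+1$, $\eta=\lambda/(20m)$ and $J=\lceil\log_2(3n^3/\delta)\rceil$. For each pair of vertices, choose a set $\mathbf U$ of size $m$ that contains the pair. Knock out every variable outside $\mathbf U$ by setting it to $0$, and run the following steps.

1. For each $i\in\mathbf U$, compute $\mathbf Z$, $(\beta_j)$ and $\nu$ for the variables $\mathbf U\setminus\{i\}$ under $\mathrm{do}(X_i=0)$, using $N_0=\lceil C(c+\log(n/\delta))\rceil$.

2. For each $i\in\mathbf U$ and $x\in\{0,\gamma\}$, estimate the means under $\mathrm{do}(X_i=x)$. Use batches of size $N_1=\lceil Cm^2\nu\log(n/\delta)/(\eta\gamma)^2\rceil$.
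   - Read $X_{\mathbf Z}$ in one *common batch*, and let $\hat x_{\mathbf Z}$ be its mean. Set $\hat x_i=x$.
   - For every other $j$, read $(X_{\mathbf Z},X_j)$ in a separate batch. Let $\hat x_j$ be the mean of $X_j-\beta_j^\top X_{\mathbf Z}$ in that batch, plus $\beta_j^\top\hat x_{\mathbf Z}$.

   Form $\hat\tau=(\hat x(\gamma)-\hat x(0))/\gamma$. Repeat $J$ times to obtain $\hat\tau^{i,1},\dots,\hat\tau^{i,J}\in\mathbb R^{\mathbf U}$.

3. For each $j\in\mathbf U$, solve a linear program for numbers $(\hat\alpha_{uj})_{u\in\mathbf U\setminus\{j\}}$ such that
$$\Big|\hat\tau^{i,r}_j-\sum_{u\ne j}\hat\alpha_{uj}\hat\tau^{i,r}_u\Big|\le\eta\qquad\text{for all }i\ne j\text{ and }r\le J .$$
Report $u\to j$ when $|\hat\alpha_{uj}|>\lambda/2$.

Every experiment intervenes on $k$ variables and reads at most $c$. The individual entries of $\hat\tau$ may have enormous errors. The common batch makes those errors nearly satisfy the structural equations, so they cancel in Step 3.

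**Proposition 4.3.** *In every model of Section 2.2, IA faithful or not, the following holds with probability at least $1-\delta$. Lemma 4.2's conclusions hold in each call, every coefficient is estimated to within $2\lambda/5$, and PCI uses at most*
$$Cn^8\log^2(n/\delta)\,\big(1+\nu_{\max}/(\lambda\gamma)^2\big)$$
*experiments. Here $\nu_{\max}$ is the largest $\nu$ found in Step 1.*

By (1), PCI is polynomial for every $c$ when the interventional variances are polynomially bounded. Hard instances must therefore have very large variances.

## 5. Conclusion

IA faithfulness removes path cancellation as an obstacle, but does not by itself make intervention-only discovery efficient. In the bounded linear Gaussian model, one target per experiment is enough to deal with cancellation. What remains is noise, and its worst-case cost is set by the readout size unless nearly every variable is intervened on.

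We have not determined the exact base of the exponential for fixed $c\ge2$. For $c\ge2$, our bounds also need not match when $k=n-o(n)$. Nonlinear mechanisms are outside the scope of these results.

## Related Works

**Interventions and Adjacency** Mazaheri et al. (2025; 2026) relate intervention size to vertex cuts at the population level. Our lower bounds concern sample size and do not contradict their identification results. Hyttinen et al. (2012) identify linear models from exact interventional effects without faithfulness, allowing latent variables and cycles. The equations in Step 3 are a noisy version of theirs. Bello & Honorio (2018) give finite-sample guarantees for interventional path queries, which in the continuous case depend on a variance bound. Daskalakis et al. (2025) avoid condition-number bounds for equal-variance models observed in full.

**Limited Conditioning and Limited Readout** Kocaoglu (2023) bounds the size of conditioning sets, and Franquesa Monés et al. (2026) bound the number of tests. Both work with an independence oracle. Learning from a few coordinates per sample has been studied for regression (Cesa-Bianchi et al., 2011) and for undirected models (Dasarathy et al., 2016). We know of no earlier matching bounds in terms of both intervention size and readout size.

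**Borrowed Tools** Our pivots are those of pivoted Cholesky factorization (Harbrecht et al., 2012). Step 2 uses the regression estimator of double sampling (Cochran, 1977). The example for $c=1$ comes from the growth example for Gaussian elimination (Wilkinson, 1961). Viswanath & Trefethen (1998) established exponential growth for inverses of random triangular matrices. The constant $\rho_c$ appears in a bound of Beaucoup et al. (1998) on the zeros of power series with coefficients in $[-1,1]$. Lemma 4.1 is an analogue of that bound for recurrences with varying coefficients.

## A. Pivot Sets

*Proof of Lemma 4.1.* Let $f_u=(T_{uy})_{y\in\mathbf Y}\in\mathbb R^{\mathbf Y}$, so that $(T^\top T)_{\mathbf Y\mathbf Y}=\sum_uf_uf_u^\top$. The identity $T=I+BT$ gives
$$f_u=\mathbf 1[u\in\mathbf Y]\,e_u+\sum_{v>u}\alpha_{uv}f_v .$$

Put $w=1+1/c$. Define $H_{p+1}=I$ and $H_u=wH_{u+1}+f_uf_u^\top$ for $u=p,\dots,1$. Then $wH_{u+1}=FF^\top$, where the columns of $F$ are $w^{(p+1-u)/2}e_y$ for $y\in\mathbf Y$ and $w^{(v-u)/2}f_v$ for $v>u$. The recurrence expresses $f_u$ as $Fz$ with
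$$\|z\|^2\le w^{-(p+1-u)}+\sum_{v=u+1}^pw^{-(v-u)}\le\sum_{t\ge1}w^{-t}=c .$$

Since $F^\top(FF^\top)^{-1}F$ is an orthogonal projection, $f_u^\top(FF^\top)^{-1}f_u\le c$. The matrix determinant lemma now gives
$$\det H_u\le w^c(1+c)\det H_{u+1}=\rho_c^{\,c}\det H_{u+1}.$$
Thus $\det H_1\le\rho_c^{\,cp}$. Finally, $H_1\succeq\sum_uf_uf_u^\top$. □

*Proof of Lemma 4.2.* We use a standard fact (see Vershynin, 2018, Section 4.7). From $C(c+\log(1/\delta'))$ samples of a Gaussian vector of dimension at most $c$ with covariance $\Gamma$, the sample covariance satisfies $\frac12\Gamma\preceq\hat\Gamma\preceq\frac32\Gamma$ with probability at least $1-\delta'$. For singular $\Gamma$, apply the fact on its range. Each regression uses fresh samples, so by a union bound we may assume that this holds in all of the at most $p^2$ regressions.

Let $d_j$ be the true conditional variance of $X_j$ given the current pivots. The numbers $d_j$ and $\hat d_j$ minimize the quadratic forms of $\Gamma$ and $\hat\Gamma$ over the same vectors $(-\beta,1)$. Hence $d_j/2\le\hat d_j\le3d_j/2$, and the fitted residual has true variance at most $2\hat d_j$. This proves (1).

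The pivot $z_t$ has true conditional variance at least $\frac23\max_j\hat d_j\ge\Delta_t/3$. The product of these successive conditional variances is $\det\Sigma_{\mathbf Y\mathbf Y}$, which proves (2). □

## B. Algorithm

Fix $\mathbf U$. For $j\in\mathbf U$ and $x\in\mathbb R^{\mathbf U}$, define
$$\ell_j(x)=x_j-\sum_{u\in\mathbf U}\alpha_{uj}x_u .$$
We first show that Step 2 nearly satisfies these linear forms, and then that Step 3 is stable.

**Lemma B.1.** *Condition on an outcome of Step 1 for which the residual variances are at most $\nu$. For $j\ne i$, the variable $\ell_j(\hat\tau^{i,r})$ is a centered Gaussian with standard deviation at most $4m\sqrt\nu/(\gamma\sqrt{N_1})$. Moreover, $\ell_i(\hat\tau^{i,r})\ge1$ with probability at least $1/2$.*

*Proof.* Imagine that every experiment generates the full vector $X$, although only part of it is read. Let $D_u=X_u-\beta_u^\top X_{\mathbf Z}$ for $u\notin\mathbf Z\cup\{i\}$, and let $D_u=0$ otherwise. Write bars for averages over the common batch, and $\bar D'_u$ for the average of $D_u$ over the batch for $u$. Then
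$$\hat x=\bar X+\xi,\qquad\xi_u=\bar D'_u-\bar D_u .$$
Each $\xi_u$ is centered, with variance at most $2\nu/N_1$.

For $j\ne i$, the structural equation gives $\ell_j(\bar X)=\mu_j+\bar\varepsilon_j$. The form $\ell_j$ has at most $m$ coefficients, each bounded by $1$. So $\ell_j(\hat x)-\mu_j$ is a centered Gaussian with standard deviation at most $(1+m\sqrt{2\nu})/\sqrt{N_1}$. Subtracting the two independent estimates and dividing by $\gamma$ proves the first claim.

The vector $\hat\tau^{i,r}$ is Gaussian, and its mean $\tau$ is the vector of total effects of $i$ within $\mathbf U$. We have $\tau_i=1$, and $\tau$ vanishes on the parents of $i$ by acyclicity. Hence $\ell_i(\hat\tau^{i,r})$ is Gaussian with mean $1$, which proves the second claim. □

**Lemma B.2.** *Suppose that $|\ell_j(\hat\tau^{i,r})|\le\eta$ for all $j\ne i$ and all $r$. Suppose also that each $i$ has some $r$ with $\ell_i(\hat\tau^{i,r})\ge1$. Then Step 3 is feasible, and every solution satisfies $|\hat\alpha_{uj}-\alpha_{uj}|\le8m\eta$.*

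*Proof.* The true coefficients are feasible. Fix $j$ and a solution. Let $g_u=\hat\alpha_{uj}-\alpha_{uj}$ for $u\ne j$, and $g_j=0$. Then $|\langle\hat\tau^{i,r},g\rangle|\le2\eta$ for all $i\ne j$ and all $r$.

The matrix $I-B_{\mathbf U\mathbf U}$ is invertible, so there is a vector $y$ with
$$g_u=y_u-\sum_v\alpha_{uv}y_v,\qquad\langle x,g\rangle=\sum_vy_v\ell_v(x)\ \text{ for all }x .$$
Put $y^*=\max_{v\ne j}|y_v|$. The equation $g_j=0$ gives $|y_j|\le(m-1)y^*$, so $\|y\|_1\le2my^*$.

Choose $i\ne j$ with $|y_i|=y^*$, and choose $r$ with $\ell_i(\hat\tau^{i,r})\ge1$. Then
$$y^*\le|y_i\,\ell_i(\hat\tau^{i,r})|\le2\eta+\eta\|y\|_1\le2\eta+2m\eta\,y^* .$$
Since $2m\eta\le1/2$, we get $y^*\le4\eta$. Therefore $|g_u|\le\|y\|_1\le8m\eta$. □

*Proof of Proposition 4.3.* There are at most $n^3$ pairs $(\mathbf U,i)$. By Lemma 4.2, Step 1 succeeds for all of them with probability at least $1-\delta/3$.

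By Lemma B.1 and the Gaussian tail bound, the first hypothesis of Lemma B.2 fails somewhere with probability at most $\delta/3$. The second fails with probability at most $n^32^{-J}\le\delta/3$. Outside these events, all errors are at most $8m\eta=2\lambda/5$.

Each pair $(\mathbf U,i)$ uses at most $cmN_0+2JmN_1$ experiments. Summing gives the stated bound. □

*Proof of Theorem 3.2.* Step 1 is applied to a model on $p=n-k$ vertices. If $p\le c$, then $\nu=1$. Otherwise, the noise covariance has trace at most $p$, so $\Sigma\preceq p\,T^\top T$, where $T$ refers to that model. By (2) and Lemma 4.1,
$$(\Delta_c/3)^c\le p^c\rho_c^{\,cp}.$$
Hence $\nu_{\max}\le9n\rho_c^{\,n-k}$. Apply Proposition 4.3 with $\delta=1/3$, and stop the algorithm if it exceeds the resulting budget. Under IA faithfulness, thresholding at $\lambda/2$ returns $\mathcal G$. □

## C. Lower Bounds

All models in Appendices C and D have zero intercepts, independent standard normal noise and the topological order $1,\dots,n$. Put $\mathbf P=\{2,\dots,n-1\}$. We call disjoint sets $\mathbf A,\mathbf Z\subseteq\mathbf P$ *admissible* if $|\mathbf A|\le k$ and $|\mathbf Z|\le c-1$. There are at most $3^n$ admissible pairs.

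### C.1. Hiding an Edge

**Lemma C.1.** *Let two models differ only in $\alpha_{1n}$, which is $0$ in one and $\alpha\neq0$ in the other. Suppose that for every admissible pair,*
$$\operatorname{Var}(X_n\mid X_{\mathbf Z})\ge\sigma^2\quad\text{under an intervention on }\mathbf A\cup\{1\}.$$
*Then distinguishing the models with error at most $1/3$ requires $4\sigma^2/(9\alpha^2\gamma^2)$ experiments.*

*Proof.* Vertex $n$ is a sink. An experiment that intervenes on $n$, or does not read it, therefore has the same law in both models.

In any other experiment, also reveal $X_1$. The revealed variables other than $X_n$ have the same law in both models. Given them, $X_n$ is Gaussian with a common variance, and its two means differ by $\alpha X_1$. Vertex $1$ is a source, so conditioning on it affects covariances exactly as intervening on it does. The common variance is thus at least $\sigma^2$.

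We have $\mathbb E X_1^2\le\gamma^2$, whether or not vertex $1$ is a target. So each experiment has Kullback–Leibler divergence at most $\alpha^2\gamma^2/(2\sigma^2)$. By the chain rule, $N$ adaptive experiments have at most $N$ times this divergence. Success requires total variation distance at least $1/3$, and Pinsker's inequality then requires divergence at least $2/9$. □

The hypothesis always holds with $\sigma^2=1$, because of $\varepsilon_n$.

*Proof of Theorem 3.3(a).* Take the complete DAG on $\mathbf P\cup\{n\}$ with all coefficients equal to $1$. Vertex $1$ is isolated, apart from a possible edge $1\to n$ with coefficient $\lambda$.

An intervention leaves $p\ge n-k-2$ vertices of $\mathbf P$ untouched. If $p\ge1$, the first of them has $2^{p-1}$ surviving paths to $n$, so $\operatorname{Var}(X_n)\ge4^{p-1}$. If $p=0$, the variance is $1$. Lemma C.1 applies with $\sigma^2=4^{n-k-3}$. □

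For larger $c$, we need many noisy directions, and a sink that no small set of variables predicts. Random coefficients on the edges into the sink provide the second property.

**Lemma C.2.** *Let $a\in\mathbb R^p$ have independent coordinates with densities at most $2$. Let $\Sigma\succeq\Sigma'\succeq0$ be fixed, with $\Sigma$ positive definite and $\operatorname{rank}(\Sigma-\Sigma')\le c$. For $1\le r\le p-c$,*
$$\Pr(a^\top\Sigma'a\le\sigma^2)\le\left(\frac{2^p\,(16\sigma^2)^r}{\prod_{t=c+1}^{c+r}s_t(\Sigma)}\right)^{1/2}.$$

*Proof.* Weyl's inequality gives $s_t(\Sigma')\ge s_{t+c}(\Sigma)$. Let the rows of $O$ be orthonormal eigenvectors for the top $r$ eigenvalues of $\Sigma'$. On the event in question, $Oa$ lies in a fixed box with side lengths $2\sigma/\sqrt{s_{t+c}(\Sigma)}$, $t\le r$.

By Cauchy–Binet, the squares of the $r\times r$ minors of $O$ sum to $1$. Some minor therefore has absolute value at least $2^{-p/2}$. Conditional on the coordinates of $a$ outside that minor, $Oa$ has density at most $2^r2^{p/2}$. Multiply by the volume of the box. □

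### C.2. An Amplifier That Survives Interventions

A *skew conference matrix* of order $b$ has off-diagonal entries $\pm1$ and satisfies $K^\top=-K$ and $KK^\top=(b-1)I$. One exists whenever $b-1$ is a prime congruent to $3$ modulo $4$ (Paley, 1933). One also exists for every power of two, by starting from order $2$ and iterating
$$K\mapsto\begin{pmatrix}K&K+I\\K-I&-K\end{pmatrix}.$$

**Lemma C.3.** *Let $b>c$ be such an order. Suppose that $L=\lfloor(n-2)/b\rfloor\ge1$ and $\varphi=1-k/(bL)\ge0$. There is a $\frac12$-strong IA faithful model, with vertex $1$ isolated, that satisfies the variance hypothesis of Lemma C.1 with*
$$\log\sigma^2=\frac{(\varphi^2b-c-1)L\log b-n\log36}{b-c}-\log(17b).\tag{3}$$

*Proof.* Arrange $bL$ vertices of $\mathbf P$ in layers $X^{(1)},\dots,X^{(L)}\in\mathbb R^b$, and leave the others isolated. Write $S_t=X^{(1)}+\dots+X^{(t)}$, with $S_0=0$. The structural equations are
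$$X^{(t)}=KS_{t-1}+\varepsilon^{(t)},\qquad X_n=a^\top S_L+\varepsilon_n ,$$
where $a\in[\frac12,1]^b$ will be chosen below. Every edge coefficient has magnitude in $[\frac12,1]$.

Fix an intervention on at most $k$ vertices. Let $\Pi_t$ project onto the $u_t$ untouched coordinates of layer $t$. Put $M_t=I+\Pi_tK$ and $M=M_L\cdots M_1$. The covariance $\Gamma_t$ of $S_t$ satisfies
$$\Gamma_t=M_t\Gamma_{t-1}M_t^\top+\Pi_t,\qquad\Gamma_0=0 .$$
We also have
$$M_tM_t^\top\preceq2I+2\Pi_tKK^\top\Pi_t=2I+2(b-1)\Pi_t\preceq2bI.\tag{4}$$

*The determinant of $M$ is large.* Let $K_t$ be the principal submatrix of $K$ on the untouched coordinates. Then $\det M_t=\det(I+K_t)$. Since $K_t$ is skew,
$$(\det M_t)^2=\det(I+K_tK_t^\top).$$
The eigenvalues of $K_tK_t^\top$ lie in $[0,b-1]$ and sum to $u_t(u_t-1)$. On that interval, concavity gives $\log(1+x)\ge x\log b/(b-1)$. Hence
$$\log(\det M_t)^2\ge\frac{u_t(u_t-1)}{b-1}\log b\ge\Big(\frac{u_t^2}{b}-1\Big)\log b .$$
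Since $\sum_tu_t\ge\varphi bL$, Cauchy–Schwarz yields $\det(MM^\top)\ge b^{(\varphi^2b-1)L}$. By (4), every eigenvalue of $MM^\top$ is at most $(2b)^L$.

*The noise reaches the amplified directions.* Put $\omega_t=2^{t-L}/b$. By (4) and $2(b-1)\omega_{t-1}\le1$,
$$M_t(\Gamma_{t-1}+\omega_{t-1}I)M_t^\top\preceq\Gamma_t+\omega_tI .$$
By induction, $\Sigma:=\Gamma_L+I/b\succeq2^{-L}b^{-1}MM^\top$. Combining this with the previous paragraph,
$$\prod_{t=c+1}^bs_t(\Sigma)\ge2^{-bL}\,b^{-(b-c)}\,b^{(\varphi^2b-c-1)L}.$$

*Choosing the sink.* For an admissible pair, let $\Sigma'=\operatorname{Cov}(S_L\mid X_{\mathbf Z})+I/b$. Then $\Sigma-\Sigma'$ is positive semidefinite, with rank less than $c$. Because $\|a\|^2\le b$,
$$\operatorname{Var}(X_n\mid X_{\mathbf Z})=1+a^\top\operatorname{Cov}(S_L\mid X_{\mathbf Z})\,a\ge a^\top\Sigma'a .$$
Draw $a$ uniformly from $[\frac12,1]^b$, and apply Lemma C.2 with $p=b$ and $r=b-c$. Take a union bound over admissible pairs and use $b,bL\le n$. The probability that some pair has variance at most $\sigma^2$ is at most
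$$\Big(36^n\,(16b\sigma^2)^{b-c}\,b^{-(\varphi^2b-c-1)L}\Big)^{1/2}=(16/17)^{(b-c)/2}<1 .$$
A suitable $a$ therefore exists. □

*Proof of Theorem 3.3(b).* Let $b$ be the least power of two with $b\ge16(c+1)/\theta^2$ and $\log b\ge32\log(36)/\theta^2$. Then $b\le C_\theta c$, where $C_\theta$ depends only on $\theta$.

Suppose first that $b\le\theta n/4$. Then $bL\ge n-2b\ge(1-\theta/2)n$, so $\varphi\ge\theta/2$ and $bL\ge n/2$. It follows that $\varphi^2b-c-1\ge\theta^2b/8$. The numerator in (3) is at least
$$\frac{\theta^2}{16}n\log b-n\log36\ge\frac{\theta^2}{32}n\log b .$$
Thus $\sigma^2\ge(c+1)^{a_\theta n/c}/(17n)$ for any $a_\theta\le\theta^2/(32C_\theta)$. Lemma C.1 with $\alpha=\lambda$ gives the claim.

If $b>\theta n/4$, then $n/c<4C_\theta/\theta$. For the same $a_\theta$, we get $(c+1)^{a_\theta n/c}\le\sqrt{n+1}\le n$. Lemma C.1 with $\sigma^2=1$ then suffices. □

*Proof of Theorem 3.3(c).* Fix $\epsilon>0$. By the prime number theorem for arithmetic progressions, there is a Paley order $b=(1+\epsilon+o(1))c$. Since $c,k=o(n)$, we have $bL\sim n$ and $\varphi\to1$. Hence $(\varphi^2b-c-1)/(b-c)\to1$, and (3) becomes
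$$\log\sigma^2=(1-o(1))\frac nb\log b-O\Big(\frac n{\epsilon c}\Big)-O(\log c)=\frac{1-o(1)}{1+\epsilon}\cdot\frac nc\log c .$$
Apply Lemma C.1 and let $\epsilon\to0$. □

## D. Volumes

**Lemma D.1.** *Let $\Sigma=T^\top T$ for a complete DAG on $p$ vertices with independent uniform coefficients in $[-1,1]$. For $1\le h\le p$, with probability at least $1-4^{-n}$,*
$$\prod_{t\le h}s_t(\Sigma)\ge4^{-n}(h/14)^{p-h}.$$

*Proof.* Let $f_v=(T_{uv})_{u\le h}$ and $H_v=\sum_{u\le v}f_uf_u^\top$. Triangularity gives $\det H_h=1$. The matrix $H_p$ is an $h\times h$ principal submatrix of $TT^\top$, so interlacing gives $\det H_p\le\prod_{t\le h}s_t(\Sigma)$.

For $v>h$, we have $f_v=Fa$, where $F=(f_1,\dots,f_{v-1})$ and $a=(\alpha_{uv})_{u<v}$. Hence
$$\det H_v=(1+a^\top\Pi a)\det H_{v-1},\qquad\Pi=F^\top(FF^\top)^{-1}F .$$
The matrix $\Pi$ is an orthogonal projection of rank $h$, determined by the coefficients into earlier vertices. Given these coefficients, $a^\top\Pi a$ has mean $h/3$ and variance
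$$\frac4{45}\sum_u\Pi_{uu}^2+\frac29\sum_{u\ne u'}\Pi_{uu'}^2\le\frac{2h}9 .$$
By Chebyshev's inequality, it is at most $h/6$ with probability at most $8/h$. So the conditional expectation of $(1+a^\top\Pi a)^{-1}$ is at most $14/h$. Iterating gives $\mathbb E[1/\det H_p]\le(14/h)^{p-h}$, and Markov's inequality finishes the proof. □

*Proof of Theorem 3.5(a).* Choose an integer $Q$ with $(Q/154)^{\theta/2}\ge288e$. Put $h=Qc$, $a'_\theta=\theta/(2Q)$ and
$$\sigma^2=\frac{e^{a'_\theta n/c}}{16n^2}.$$
By Lemma C.1, it suffices to verify the variance hypothesis for this $\sigma^2$. If $h>\theta n/2$, then $\sigma^2\le1$ and there is nothing to prove. Assume that $h\le\theta n/2$.

An intervention on $\mathbf A\cup\{1\}$ leaves a complete DAG on $p\ge\theta n-2\ge\theta n/2$ vertices of $\mathbf P$. Let $\Sigma$ be their covariance. With probability at least $1-2^{-n}$, Lemma D.1 holds for all choices of $\mathbf A$ simultaneously.

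The product of the top $c$ eigenvalues of $\Sigma$ is at most the sum of its principal $c\times c$ minors. By Lemma 4.1, this sum is at most $2^p(e(c+1))^p\le(11c)^p$. Dividing the two bounds,
$$\prod_{t=c+1}^hs_t(\Sigma)\ge4^{-n}h^{-h}(Q/154)^p\ge(72e)^nh^{-h}.$$

The coefficients into vertex $n$ are independent of those within $\mathbf P$. Apply Lemma C.2 to them, with $r=h-c\ge h/2$ and with $\Sigma'$ the conditional covariance given $X_{\mathbf Z}$. Our choice of $\sigma^2$ gives $16\sigma^2\le e^{n/h}h^{-2}$, and so $(16\sigma^2)^r\le e^nh^{-h}$.

Each admissible pair therefore fails with probability at most $(2^n/72^n)^{1/2}=6^{-n}$. A union bound over the pairs adds at most $2^{-n}$ to the failure probability. □

*Proof of Theorem 3.5(b).* By Proposition 4.3, it suffices to show $\nu_{\max}\le108n^2e^{14n/c}$ whenever Step 1 succeeds. For $c=1$, this follows from the bound $\nu_{\max}\le9n4^{n-1}$ in Appendix B. For $c\ge n-1$, we have $\nu_{\max}=1$. In the remaining cases, put $h=\lfloor c/2\rfloor\ge c/3$.

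Fix a target $i$, and let $\Sigma$ be the covariance of the other $n-1$ variables under $\mathrm{do}(X_i=0)$, in either model. The $q\ge n-2$ variables other than $i$ and $n$ form a complete DAG that does not involve $\alpha_{1n}$. By Lemma D.1 and interlacing,
$$\prod_{t\le h}s_t(\Sigma)\ge4^{-n}(h/14)^{q-h}.$$
This holds for all $i$ and both models with probability at least $1-n4^{-n}\ge1-2^{-n}$.

Conditioning on $t-1$ variables leaves a covariance whose top eigenvalue is at least $s_t(\Sigma)$. Taking its trace gives $\Delta_t\ge s_t(\Sigma)/n$. By (2), Lemma 4.1 and $\rho_c^{\,c}\le6c$,
$$\Big(\frac{\Delta_c}3\Big)^{c-h}\prod_{t\le h}\frac{s_t(\Sigma)}{3n}\le(6c)^{n-1}.$$
Consequently,
$$\Big(\frac{\Delta_c}3\Big)^{c-h}\le6c\cdot4^n\Big(\frac{84c}{h}\Big)^{q}\Big(\frac{3nh}{14}\Big)^h\le6c\cdot1008^n\,n^{2h}.$$
Now use $c-h\ge c/2\ge h$, together with $(6c)^{2/c}\le12$ and $\log1008<7$. This gives $\Delta_c\le36n^2e^{14n/c}$, and (1) completes the proof. □
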